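\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\cMc}{\boldsymbol{M}^{\mathsf{c}}}
\newcommand{\cMs}{\boldsymbol{M}^{\mathsf{s}}}
\newcommand{\vy}{\boldsymbol{y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bp}{\bar p}
\newcommand{\hS}{\hat S}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{\bf Group Testing with Probabilistic Measurements:\\ Below the Quadratic Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In group testing with probabilistic measurements, also called the dilution model, each infected member of a pool contaminates it independently with probability $p$. Cheraghchi, Hormati, Karbasi and Vetterli showed that a single non-adaptive design with $O(k^2(\log n)/p^2)$ tests identifies any set of at most $k$ infected individuals among $n$, with high probability over the contaminations. Without noise, a design that works for every such set needs $\Omega(k^2\log_k n)$ tests. To our knowledge, all earlier worst-case designs for the noisy model are at least this large.

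We show that the noise removes this barrier. For $n^{\Omega(1)}\le k\le\sqrt n$ and $p$ bounded away from $1$, the least number of tests with which one fixed design decodes each input with error probability at most $1/n$ is
\[
\Theta\left(\frac{k\log n}{p}+\frac{p^2k^2}{\log^2(2+p^3k/\log n)}\right).
\]
This is $\Theta(k^2/\log^2k)$ for constant $p$, and $\Theta(k^{4/3}\log^{2/3}n)$ for the most favorable $p$. For constant $p$ and $k=n^\theta$ with $1/3<\theta\le1/2$, the optimum is $(4+o(1))\,k^2\ln^2(1-p)/\ln^2k$. For smaller $k$, our bounds are tight up to a factor $O(\log k)$. The decoders run in time $O(mn)$, where $m$ is the number of tests, and we also give explicit designs.
\end{abstract}

\section{Introduction}

Consider a population of $n$ people, at most $k$ of whom carry a disease. Group testing, which goes back to Dorfman \cite{Dor}, looks for the carriers by testing pools of individuals; see \cite{DH} for the theory and its uses. We are interested in non-adaptive schemes, where all pools are chosen in advance, and in worst-case guarantees, where the same pools must serve whichever people are infected. With perfect tests and $k\le\sqrt n$, this takes $\Omega(k^2\log_kn)$ tests \cite{DR,Rus,Fur}.

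Cheraghchi, Hormati, Karbasi and Vetterli \cite{CHKV} studied this question when contacts are unreliable. In their description a test is an agent who meets a prescribed group of people, and each meeting with a carrier infects the agent with probability $p$. The decoder knows the meetings and the final state of each agent. Their main theorem states that $O(k^2(\log n)/p^2)$ agents suffice. The proof treats failed contaminations as adversarial erasures and uses a classical design that tolerates them. Any design obtained in this way is subject to the classical lower bound.

Random failures, however, also carry information. A perfect test responds in the same way to one carrier and to ten, whereas an agent who meets $N$ carriers stays healthy with probability $(1-p)^N$. Up to $N\approx1/p$, the outcome behaves like a very noisy linear measurement, as in compressed sensing. To hide one carrier, the others must therefore cover each of that person's pools many times over. We turn this observation into designs with far fewer than $k^2$ tests, and we prove matching lower bounds for arbitrary designs and decoders.

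\section{Problem Setting and Summary of the Results}\label{sec:setting}

A design is an $m\times n$ boolean \emph{contact matrix} $\cMc$. Its rows are tests and its columns are individuals, which we also call items. We write $T_i\subseteq[m]$ for the support of column $i$, and for $S\subseteq[n]$ we put
\[
N_t(S):=|\{i\in S: t\in T_i\}|,\qquad \Gamma(S):=\bigcup_{i\in S}T_i .
\]
The unknown \emph{sampling matrix} $\cMs$ keeps each $1$ of $\cMc$ independently with probability $p$. If $S$ is the infected set, the outcome $\vy$ is the boolean OR of the columns of $\cMs$ indexed by $S$. With $\bp:=1-p$ and $\beta:=\ln(1/\bp)$, the outcomes are thus independent and
\[
\Pr[y_t=0]=\bp^{\,N_t(S)}=e^{-\beta N_t(S)}.
\]
Note that $p\le\beta\le p/\bp$. The decoder is given $\cMc$, $\vy$, $k$ and $p$.

\begin{example}
Take three individuals and the pools $\{1,2\}$, $\{1,3\}$, $\{2,3\}$. For $p=1$, the inputs $\{1,2\}$ and $\{1,2,3\}$ both make every pool positive, and no repetition separates them. For $p=1/2$, the pool $\{1,3\}$ is negative with probability $1/2$ under the first input and $1/4$ under the second. Enough repetitions then reveal the number of carriers in each pool, and these numbers determine the input.
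\end{example}

A fixed contact matrix and a decoder have \emph{error at most $\eps$} if, for every $S$ with $|S|\le k$, the decoder returns $S$ with probability at least $1-\eps$ over $\cMs$. This is the stochastic problem of \cite{CHKV}. Let $m^*=m^*(n,k,p,\eps)$ be the least number of rows for which it can be solved.

Throughout, $n\ge5$, $2\le k\le n/2$, $0<\eps\le1/5$, and $0<p\le p_0$ for a constant $p_0<1$. We allow $p$ to tend to $0$. Implied constants may depend on $p_0$ and on parameters declared to be fixed. Set $\Lambda:=\ln(1/\eps)$ and
\begin{equation}\label{eq:F}
X_s:=\frac{s\,p^3k}{\Lambda},\qquad
F(s):=\frac{k\Lambda}{p}+\frac{s\,p^2k^2}{\ln^2(2+X_s)}
=\frac{k\Lambda}{p}\left(1+\frac{X_s}{\ln^2(2+X_s)}\right).
\end{equation}

Our main result is that, for every $\eps\le1/n$,
\[
m^*=O(F(\ln n)),\qquad\text{and}\qquad m^*=\Omega(F(\log_kn))\quad\text{if }k\le\sqrt n .
\]
Moreover, for fixed $\theta>0$,
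\begin{equation}\label{eq:main}
m^*=\Theta(F(1))\qquad\text{if }n^\theta\le k\le\sqrt n .
\end{equation}
These statements are Theorems \ref{thm:prob} and \ref{thm:lower}. Here are three consequences for $\eps=1/n$.
\begin{enumerate}
\item For constant $p$, the bound $O(k^2\log n)$ of \cite{CHKV} improves to $O(k^2\log n/\log^2k)$. This is below the \emph{lower} bound for noiseless testing by a factor of order $\log k$.
\item The quadratic term carries a factor $p^2$ in place of $p^{-2}$. In the range of \eqref{eq:main}, the minimum over $p$ is $\Theta(k^{4/3}\log^{2/3}n)$, attained at $p=\Theta((\log n/k)^{1/3})$.
\item For $p\le k^{-1/3}$, a single matrix with $O(k\log n/p)$ rows serves every input.
\end{enumerate}
For constant $p$ and $k=\lfloor n^\theta\rfloor$ with $1/3<\theta\le1/2$, Theorem~\ref{thm:sharp} determines the leading constant as well. Theorem~\ref{thm:expl} gives an explicit design. For $k=n^{o(1)}$ our bounds leave a gap of $O(\log k)$, the same factor that separates the standard bounds for noiseless testing.

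The designs have two parts, both fixed in advance. The first produces an estimate of $S$ with at most $pk$ mistakes. In the second, the decoder uses this estimate to predict how many of an item's tests would be negative if the item were healthy, and compares the prediction with the observed number.

We now discuss earlier work. The journal version of \cite{CHKV} gives $O(k^2\log(n/k)/p^3)$ tests for worst-case inputs \cite{CHKV2}. Repeating rows, or using the codes of \cite{KS,PR}, improves the dependence on $p$ or $n$, but the resulting matrices are still disjunct and so obey the quadratic lower bound. Much less is needed when the error is averaged over a random matrix or a random input. Atia and Saligrama \cite{AS} obtain $O(k\log n/p^2)$ tests in that setting, and Arpino, Grometto and Bandeira \cite{AGB} obtain $O(k\log n/p)$. The latter authors also observe that repeated diluted tests carry information about the number of defectives. Our lower bounds show that these averaged results cannot extend to worst-case inputs when $p$ is substantially larger than $k^{-1/3}$.

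The closest work in technique is that of Kowalski and Pajak \cite{KP}, who study noiseless queries that return $\min\{N_t(S),D\}$. For $k\le\sqrt n$ they show that $(k/D)^2+k$ queries are necessary and sufficient, up to polylogarithmic factors. Simulating one such query by repetition costs about $D/p$ tests when $D\le1/p$, and exponentially more beyond that point, which leads back to about $k^2$ tests. Our second part avoids this cost because it never estimates an individual count. Our explicit design follows their plan of halving the error repeatedly and finishing with a code-based matrix, and our lower bounds build on their idea of jamming all tests of one item. The first part of our design is related to list-disjunct matrices \cite{Che,INR}. Approximate recovery followed by a clean-up step is also a familiar strategy in noisy group testing; see, e.g., \cite{Sca}.

\medskip
\noindent\emph{Remark:} The proof in \cite{CHKV} gives more than the stochastic problem asks. With probability $1-n^{-\Omega(k/\log k)}$, one realization of $\cMs$ is good for all inputs at once. Such a realization is itself a noiseless design, so this stronger guarantee is subject to the quadratic barrier. Our subquadratic bounds concern an arbitrary input that may depend on $\cMc$ but not on the contaminations. Since $\eps$ is a free parameter, our results also cover the stronger guarantee. Taking $\eps=n^{-2k}$ and a union bound, we recover all inputs at once with probability at least $1-n^{-k}$, using $O(k^2\log n/p)$ tests.

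\section{Combinatorial Setting}\label{sec:comb}

We replace disjunctness by two standard properties of boolean matrices.

\begin{defn}
Suppose that a matrix has \emph{weight} $w$, meaning that every column has exactly $w$ ones. It is an \emph{$(a,\delta)$-expander} if $|\Gamma(B)|\ge(1-\delta)w|B|$ whenever $|B|\le a$, or equivalently
\begin{equation}\label{eq:exp}
\sum_{t\in\Gamma(B)}(N_t(B)-1)\le\delta w|B|.
\end{equation}
It is \emph{$\mu$-incoherent} if $|T_i\cap T_j|\le\mu w$ for all $i\ne j$.
\end{defn}

Expansion of small sets already limits how much a large set can interfere with them.

\begin{lemma}\label{lem:cross}
Consider a $(2\ell,\delta)$-expander of weight $w$, where $1\le\ell\le k$ is an integer. If $B$ and $S$ are disjoint, $|B|\le\ell$ and $|S|\le k$, then $\sum_{t\in\Gamma(B)}N_t(S)\le4\delta wk$.
\end{lemma}

\begin{proof}
Split $S$ into at most $2k/\ell$ parts of size at most $\ell$. For a part $S'$ and $t\in\Gamma(B)$ we have $N_t(S')\le N_t(B\cup S')-1$. By \eqref{eq:exp} applied to $B\cup S'$, each part contributes at most $2\delta w\ell$.
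\end{proof}

\subsection{Decoding}

Put $L:=\ln(4n/\eps)$, and note that $L=O(\Lambda)$ when $\eps\le1/n$. We use the usual Chernoff bounds and Bernstein's inequality: a sum $Z$ of independent indicators with $\operatorname{Var}Z\le V$ satisfies
\begin{equation}\label{eq:bern}
\Pr[|Z-\E Z|\ge a]\le2\exp\bigl(-a^2/(2V+2a/3)\bigr).
\end{equation}
The first step is the distance decoder of \cite{CHKV} with a different threshold.

\medskip
\noindent\textbf{Screening decoder:} For a matrix of weight $w$, output the set $\hS$ of items that belong to at least $pw/2$ positive tests.

\begin{prop}\label{prop:screen}
Let $1\le\ell\le\max\{1,pk\}$ be an integer. Suppose that the matrix is a $(2\ell,\ell/(20k))$-expander of weight $w\ge12L/p$. Then, for every $S$ with $|S|\le k$, the screening decoder satisfies $|\hS\triangle S|\le\ell-1$ with probability at least $1-\eps/4$.
\end{prop}

\begin{proof}
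Let $\pi_i$ be the expected number of positive tests in $T_i$. Every $i\in S$ has $\pi_i\ge pw$. Let $B$ be any set of $\ell$ items outside $S$. Test $t$ is positive with probability at most $\min\{1,pN_t(S)\}$, so
\[
\sum_{i\in B}\pi_i\le\sum_{t\in\Gamma(B)}(N_t(B)-1)+p\sum_{t\in\Gamma(B)}N_t(S).
\]
The first sum vanishes if $\ell=1$. Otherwise $\ell\le pk$, and by \eqref{eq:exp} it is at most $pw\ell/20$. The second term is at most $pw\ell/5$ by Lemma~\ref{lem:cross}. The average of $\pi_i$ over $B$ is therefore at most $pw/4$. Hence at most $\ell-1$ items outside $S$ have $\pi_i>pw/4$.

By Chernoff bounds, an item with $\pi_i\ge pw$ is omitted with probability at most $e^{-pw/8}$, and an item with $\pi_i\le pw/4$ is included with probability at most $e^{-pw/12}$. A union bound gives failure probability at most $ne^{-L}=\eps/4$.
\end{proof}

The second step uses a second matrix and takes an estimate $\hS$ as input.

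\medskip
\noindent\textbf{Correction decoder:} Let $Z_i$ be the number of negative tests in $T_i$, and let
\[
U_i:=\sum_{t\in T_i}\bp^{\,N_t(\hS\setminus\{i\})}.
\]
Declare $i$ infected if and only if $Z_i<(1-p/2)U_i$.

\begin{prop}\label{prop:correct}
Let $u>0$ and $\mu:=u/(\beta k)$. Suppose that the matrix is $\mu$-incoherent and has weight $w\ge w_0:=48Le^u/p^2$. For every $S$ with $|S|\le k$, the following holds with probability at least $1-\eps/2$: the correction decoder returns $S$ from every estimate $\hS$ such that
\begin{equation}\label{eq:tol}
|\hS\triangle S|\le\frac{e^{-u}}{4\mu}=\frac{\beta k}{4ue^u}.
\end{equation}
\end{prop}

\begin{proof}
Let $V_i:=\sum_{t\in T_i}\bp^{\,N_t(S\setminus\{i\})}$. Then $\E Z_i=V_i$ for $i\notin S$ and $\E Z_i=(1-p)V_i$ for $i\in S$. By incoherence, the average of $N_t(S\setminus\{i\})$ over $t\in T_i$ is at most $\mu k$. Jensen's inequality gives
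\[
V_i\ge we^{-\beta\mu k}=we^{-u}\ge48L/p^2.
\]
Since $\operatorname{Var}Z_i\le V_i$, inequality \eqref{eq:bern} shows that $|Z_i-\E Z_i|\ge pV_i/4$ has probability at most $2e^{-p^2V_i/48}\le2e^{-L}$. So with probability at least $1-\eps/2$ we have $|Z_i-\E Z_i|<pV_i/4$ for all $i$.

For non-negative integers $a,b$ we have $|\bp^{\,a}-\bp^{\,b}|\le p|a-b|$. Hence \eqref{eq:tol} implies
\[
|U_i-V_i|\le p\sum_{j\in(\hS\triangle S)\setminus\{i\}}|T_i\cap T_j|\le\frac{pwe^{-u}}4\le\frac{pV_i}4 .
\]
The threshold $(1-p/2)U_i$ thus lies between $(1-3p/4)V_i$ and $(1-p/4)V_i$. For $i\in S$, the count $Z_i$ is strictly below the first of these numbers. For $i\notin S$, it is strictly above the second.
\end{proof}

\noindent\emph{Remark:} The erasure argument of \cite{CHKV} needs incoherence of order $p/k$. Proposition~\ref{prop:correct} needs only $u/(\beta k)$. The number of rows grows as $\mu^{-2}$, and this is where the factor $p^{-2}$ becomes $p^2/u^2$.

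\section{Probabilistic Design}\label{sec:prob}

We stack a random expander on top of an incoherent matrix. The expander comes from the usual union bound.

\begin{lemma}\label{lem:random}
For every integer $1\le\ell\le\max\{1,pk\}$, there is a random matrix with
\[
O\left(\frac{k^2\ln n}{\ell}+\frac{kL}{p}\right)
\]
rows that meets the hypotheses of Proposition~\ref{prop:screen} with probability at least $1-2/n^2$.
\end{lemma}

\begin{proof}
Let $\delta:=\ell/(20k)$, $Q:=\lceil40e^2k\rceil$ and $w:=\lceil\max\{3\delta^{-1}\ln n,\,12L/p\}\rceil$. Take $w$ blocks of $Q$ rows, and let each column independently choose one uniformly random row in each block. The number of rows, $Qw$, is as claimed.

Fix a set of $b\le2\ell$ columns and reveal their $bw$ choices one at a time. Given the past, a choice repeats an earlier row with probability at most $2\ell/Q\le\delta/e^2$. If \eqref{eq:exp} fails, there are at least $j:=\lceil\delta bw\rceil$ repeats. This has probability at most
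\[
\binom{bw}{j}\left(\frac{\delta}{e^2}\right)^j\le e^{-j}\le n^{-3b}.
\]
The sum over all sets is at most $\sum_{b\ge1}n^{-2b}\le2/n^2$.
\end{proof}

For the second part we use the construction of Kautz and Singleton \cite{KS}. Take a code of length $w$ over an alphabet of size $q$ in which two codewords agree in at most $\mu w$ positions. Replacing each symbol by a unit vector gives a $\mu$-incoherent matrix of weight $w$ with $qw$ rows. Repeating every row $\lceil w_0/w\rceil$ times preserves incoherence, makes the weight at least $w_0$, and leaves at most $q(w+w_0)$ rows. We use two families of codes.
\begin{itemize}
\item[(C1)] For an integer $2\le b=O(n)$, Porat and Rothschild \cite{PR} construct, in deterministic polynomial time, a code with at least $n$ words, alphabet size $O(b)$, length $O(b\ln n)$ and relative distance at least $1-1/b$.
\item[(C2)] For a prime $q>\lambda$, the polynomials of degree at most $\lambda$ over $\mathbb F_q$ form a Reed--Solomon code of length $q$ with $q^{\lambda+1}$ words. Any two agree in at most $\lambda$ positions.
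\end{itemize}

Assume that $\eps\le1/n$. If $p\le k^{-1/3}$, then $X_{\ln n}\le1$, and so $F(\ln n)=O(k\Lambda/p)=O(F(1))$. To prove the bounds $O(F(\ln n))$ and $O(F(1))$, it is therefore enough to treat the following two cases, where $\theta>0$ is fixed:
\begin{equation}\label{eq:cases}
s=\ln n,\qquad\text{or}\qquad s=1,\ \ k\ge n^\theta,\ \ p>k^{-1/3}.
\end{equation}

\begin{lemma}\label{lem:incoh}
Assume \eqref{eq:cases}, $\eps\le1/n$ and $pk>2$. Fix $c\in(0,1/2]$ and let $u:=c\ln(2+X_s)$. There is an explicit matrix with $O(F(s))$ rows that meets the hypotheses of Proposition~\ref{prop:correct}.
\end{lemma}

\begin{proof}
Since $s\le\Lambda$, we have $X_s\le pk$. Thus $u\le pk$ and $\mu=u/(\beta k)\le1$. For $s=\ln n$, use (C1) with $b=\lceil2/\mu\rceil$. For $s=1$, note that $1/\mu=\Omega(k^{2/3}/\ln k)=\Omega(\sqrt k)$. Use (C2) with $\lambda=\lceil2/\theta\rceil$ and the least prime $q>\max\{\lambda/\mu,\sqrt k\}$. Then $q=O(1/\mu)$ and $q^{\lambda+1}\ge n$. In both cases the number of rows is
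\[
O\left(\frac{s}{\mu^2}+\frac{w_0}{\mu}\right)
=O\left(\frac{k\Lambda}{p}\Bigl(\frac{X_s}{u^2}+\frac{e^u}{u}\Bigr)\right).
\]
This is $O(F(s))$, because $u\ge c\ln2$ and $e^u\le\sqrt{2+X_s}$.
\end{proof}

Putting the two parts together gives the upper bounds of Section~\ref{sec:setting}.

\begin{theorem}\label{thm:prob}
Let $\eps\le1/n$. There is a random contact matrix with $m=O(F(\ln n))$ rows such that, with probability at least $1-2/n^2$, the matrix drawn has error at most $\eps$. If $k\ge n^\theta$ for a fixed $\theta>0$, the same holds with $m=O(F(1))$. Decoding takes $O(mn)$ arithmetic operations.
\end{theorem}

\begin{proof}
If $pk\le2$, use Lemma~\ref{lem:random} with $\ell=1$. The screening decoder alone then recovers $S$, and $m=O(k^2\ln n+kL/p)=O(k\Lambda/p)$.

Now let $pk>2$ and assume \eqref{eq:cases}. Take the matrix of Lemma~\ref{lem:incoh} with $c=1/2$. Put
\[
\ell_0:=\min\{pk,\ \beta k/(4ue^u)\},\qquad \ell:=\max\{1,\lfloor\ell_0\rfloor\},
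\]
and add the matrix of Lemma~\ref{lem:random}. Since $\ell\ge\ell_0/2$, it has $O(ue^uk\Lambda/p)$ rows. This is $O(F(s))$, because $\sqrt{2+X}\,\ln(2+X)=O(1+X/\ln^2(2+X))$ for $X\ge0$.

With probability at least $1-\eps/4$, screening leaves at most $\ell-1\le\ell_0$ mistakes, so \eqref{eq:tol} holds. By Proposition~\ref{prop:correct}, correction then returns $S$, except with further probability $\eps/2$. Each decoder makes a constant number of passes over its matrix.
\end{proof}

\section{Explicit Design}\label{sec:expl}

Only the first part of the design above is random. We replace it by a sequence of the expanders of Guruswami, Umans and Vadhan \cite{GUV}. For fixed $\alpha>0$, and any $2\le a\le n$ and $0<\delta<1$, they give an explicit $(a,\delta)$-expander with $n$ columns, weight
\[
w=O\bigl(((\log n)(\log a)/\delta)^{1+1/\alpha}\bigr),
\]
and at most $w^2a^{1+\alpha}$ rows. Each expander will halve the number of mistakes, through a version of the flipping rule of Sipser and Spielman \cite{SS}.

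\begin{lemma}\label{lem:flip}
Consider a $(2\ell,\delta)$-expander of weight $w$, where $1\le\ell\le k$ is an integer and $\delta\le1/32$. Let $D:=\lceil32\delta k/\ell\rceil$, $|S|\le k$ and $|\hS\triangle S|\le\ell$. Call row $t$ \emph{discrepant} if $\min\{N_t(S),D\}\ne\min\{N_t(\hS),D\}$. Simultaneously flip the membership in $\hS$ of every item that has more than $w/2$ discrepant rows. Then the new estimate has at most $\ell/2$ mistakes.
\end{lemma}

\begin{proof}
Let $E:=\hS\triangle S$. All discrepant rows lie in $\Gamma(E)$. If $B$ consists of $b\le\ell$ flipped items outside $E$, then
\[
w(|E|+b)-2\delta w\ell\le|\Gamma(E\cup B)|\le w|E|+wb/2 .
\]
So $b\le4\delta\ell<\ell$. It follows that at most $4\delta\ell$ items outside $E$ are flipped in total.

Next, count the pairs $(i,t)$ with $i\in E$, $t\in T_i$ and $t$ not discrepant. By \eqref{eq:exp}, at most $2\delta w\ell$ of them have $N_t(E)\ge2$. If $N_t(E)=1$, then $N_t(S)$ and $N_t(\hS)$ equal $N_t(S\setminus E)$ and $N_t(S\setminus E)+1$ in some order. Such a row is discrepant unless $N_t(S\setminus E)\ge D$. By Lemma~\ref{lem:cross}, at most $4\delta wk/D\le w\ell/8$ rows of $\Gamma(E)$ satisfy this inequality.

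Each unflipped item of $E$ accounts for at least $w/2$ pairs, so there are at most $4\delta\ell+\ell/4$ such items. The total number of mistakes is at most $8\delta\ell+\ell/4\le\ell/2$.
\end{proof}

\begin{theorem}\label{thm:expl}
Fix $\eta\in(0,1]$ and let $\eps\le1/n$. A contact matrix with error at most $\eps$ and
\[
m=O\left(F(\ln n)+\frac{k^{1+\eta}(\ln n)^{C}\Lambda}{p}\right),\qquad C=C(\eta),
\]
can be constructed deterministically in time polynomial in $n$ and $m$. If $k\ge n^\theta$ for a fixed $\theta>0$, then $F(\ln n)$ may be replaced by $F(1)$. Decoding takes $O(mn)$ arithmetic operations.
\end{theorem}

\begin{proof}
We may assume \eqref{eq:cases}. Let $\alpha:=\eta/2$, $\zeta:=\alpha^2/(2+2\alpha)$ and $\delta:=k^{-\zeta}/32$. For each level $\ell=k,\lfloor k/2\rfloor,\lfloor k/4\rfloor,\dots$ that exceeds $pk^{1-\zeta}/4$, take the $(2\ell,\delta)$-expander of \cite{GUV}. Its weight satisfies $w^2\le k^\alpha(\ln n)^{O(1)}$, so it has at most $\ell k^\eta(\ln n)^{O(1)}$ rows. The parameter $D=\lceil k^{1-\zeta}/\ell\rceil$ of Lemma~\ref{lem:flip} satisfies $\ell D\le2k$ and $D\le4/p+1$. In particular, $\bp^{\,D}=\Omega(1)$.

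Repeat each row of this level $\tau$ times. Estimate $\min\{N_t(S),D\}$ by the $j\in\{0,\dots,D\}$ for which $\bp^{\,j}$ is nearest to the observed fraction of negative outcomes. These candidate values are at least $p\bp^{\,D}=\Omega(p)$ apart. If $N_t(S)\le D$, the number of negatives has variance at most $\tau pD$. By \eqref{eq:bern}, the estimate is then wrong with probability at most $2e^{-\Omega(\tau p/D)}$. If $N_t(S)>D$, the number of negatives is stochastically smaller than for $N_t(S)=D$, and the same bound holds.

There are $n^{O(1)}$ expander rows in all. So a suitable $\tau=O(D\Lambda/p)$ at each level makes all estimates correct with probability at least $1-\eps/2$. Since $\ell D\le2k$ and there are $O(\log k)$ levels, this uses $k^{1+\eta}(\ln n)^{O(1)}\Lambda/p$ tests.

Start from $\hS=\emptyset$ and apply Lemma~\ref{lem:flip} level by level. At most $pk^{1-\zeta}/4$ mistakes remain, which means none if $pk\le2$. Otherwise add the matrix of Lemma~\ref{lem:incoh} with $c=\zeta/4$. We have
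\[
ue^u\le e^{2u}\le(2+k)^{\zeta/2}\le k^\zeta .
\]
Thus \eqref{eq:tol} holds, and the correction decoder returns $S$, except with further probability $\eps/2$.
\end{proof}

For $\eps=1/n$ and $n^\theta\le k\le\sqrt n$, the explicit design has the optimal order \eqref{eq:main} whenever $p\ge k^{-1/3+\eta}$. For constant $p$ it uses $O(k^2/\log^2k)$ tests in this range, compared with $O(k^2\log^2n)$ for the explicit design of \cite{CHKV}.

\section{Lower Bounds}\label{sec:lower}

Fix an arbitrary $m\times n$ contact matrix and a decoder with error at most $\eps$. Let $\rho_t$ be the number of ones in row $t$. Define the decreasing function
\[
\psi(N):=p^2\bp^{\,N-1}\left(1+\frac1{p(N+1)}\right),\qquad N=0,1,2,\dots
\]

\begin{lemma}\label{lem:kl}
If $|S|\le k-1$ and $i\notin S$, then $\sum_{t\in T_i}\psi(N_t(S))\ge\Lambda/8$. Consequently, $m\ge\bp^{\,2}k\Lambda/(8p)$.
\end{lemma}

\begin{proof}
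Let $P$ and $P'$ be the laws of $\vy$ under $S$ and $S\cup\{i\}$. The Bretagnolle--Huber inequality \cite[Lemma 2.6]{Tsy} gives $P(A^c)+P'(A)\ge\frac12e^{-\mathrm{KL}(P\|P')}$ for every event $A$. Let $A$ be the event that the decoder outputs $S$. Since $\eps\le1/5$, we get $\mathrm{KL}(P\|P')\ge\ln(1/(4\eps))\ge\Lambda/8$.

The divergence is a sum over the tests in $T_i$. A test with $N_t(S)=N$ contributes at most its $\chi^2$-divergence, which is
\[
\frac{(p\bp^{\,N})^2}{\bp^{\,N+1}(1-\bp^{\,N+1})}\le\psi(N).
\]
Here we used $\bp^{\,a}\le1/(1+pa)$. This proves the first claim.

Now take a set $S$ of size $k$, apply the first claim to $S\setminus\{i\}$, and sum over $i\in S$. A row with $N_t(S)=N\ge1$ contributes $N\psi(N-1)=p\bp^{\,N-2}(1+pN)\le p/\bp^{\,2}$. Hence $k\Lambda/8\le mp/\bp^{\,2}$.
\end{proof}

For the quadratic term, we try to hide an item by saturating all of its tests. Say that $S$ \emph{covers} a set of rows \emph{$D$ times} if $N_t(S)\ge D$ for each of them. A small random set saturates the dense rows, so only the remaining rows need to be covered deliberately.

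\begin{lemma}\label{lem:cover}
Let $0<\eta\le1/2$, $u\ge1$, $D:=\lceil u/\beta\rceil$ and $W:=2mu/(\eta pk)$. Suppose that
\begin{equation}\label{eq:cond}
\frac{pm}{k\Lambda}\,ue^{-u}<\frac{\eta\bp^{\,2}}{384}.
\end{equation}
Then there is a set $I$ of at least $n/2$ items, and for each $i\in I$ a set $T_i'\subseteq T_i$ with $|T_i'|\le4W$, such that no set of at most $(1-\eta)k$ items other than $i$ covers $T_i'$ $D$ times.
\end{lemma}

\begin{proof}
Put $\xi:=\eta k/(2n)$, $z_t:=p\xi\rho_t$ and $\sigma:=2p^2e^{-u}/\bp^{\,2}$. Call row $t$ dense if $z_t>u$, and let $T_i'$ consist of the rows of $T_i$ that are not dense. Then $\sum_i|T_i'|\le mu/(p\xi)=nW$.

Let $R_i$ contain each item other than $i$ independently with probability $\xi$. For a dense row $t\in T_i$, the variable $N=N_t(R_i)$ is binomial with parameters $\rho_t-1$ and $\xi$. Therefore
\[
\E\,\bp^{\,N}=(1-p\xi)^{\rho_t-1}\le\frac{e^{-z_t}}{\bp},\qquad
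\E\,\frac{\bp^{\,N+1}}{N+1}=\int_0^{\bp}(1-\xi+\xi v)^{\rho_t-1}\,dv\le\frac{pe^{-z_t}}{z_t}.
\]
Since $z_t>1$, it follows that $\E\psi(N)\le2p^2e^{-z_t}/\bp^{\,2}$. The function $ze^{-z}$ decreases for $z\ge1$, so $\rho_te^{-z_t}\le ue^{-u}/(p\xi)$. Thus the numbers
\[
b_i:=\E\sum_{t\in T_i\setminus T_i'}\psi(N_t(R_i))
\]
satisfy $\sum_ib_i\le\sigma nW$. Let $I$ be the set of items with $|T_i'|\le4W$ and $b_i\le4\sigma W$. By Markov's inequality, $|I|\ge n/2$.

Fix $i\in I$. We have $\Pr[|R_i|<\eta k]\ge1/2$. So there is a set $R\not\ni i$ with $|R|<\eta k$ and
\[
\sum_{t\in T_i\setminus T_i'}\psi(N_t(R))\le8\sigma W .
\]
Suppose that $S\not\ni i$ has at most $(1-\eta)k$ items and covers $T_i'$ $D$ times. Then $|S\cup R|\le k-1$. Also $\psi(D)\le\sigma$, because $\bp^{\,D}\le e^{-u}$ and $1/(pD)\le\beta/p\le1/\bp$. By the monotonicity of $\psi$ and \eqref{eq:cond},
\[
\sum_{t\in T_i}\psi(N_t(S\cup R))\le12\sigma W=\frac{48\,pm\,ue^{-u}}{\eta\bp^{\,2}k}<\frac\Lambda8 .
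\]
This contradicts Lemma~\ref{lem:kl}.
\end{proof}

A matrix is \emph{$d$-disjunct} if no column support is contained in the union of at most $d$ others. For $d\ge2$, such a matrix with $n'\ge d^2$ columns has $\Omega(d^2\log_dn')$ rows \cite{DR,Rus,Fur}.

\begin{theorem}\label{thm:lower}
If $k\le\sqrt n$ and $\eps\le1/n$, then $m^*=\Omega(F(\log_kn))$. In particular, $m^*=\Theta(F(1))$ when $n^\theta\le k\le\sqrt n$ for a fixed $\theta>0$.
\end{theorem}

\begin{proof}
Let $s:=\log_kn$ and $X:=X_s$. Note that $X\le p^3k/\ln k\le2pk$. Lemma~\ref{lem:kl} gives the first term of $F(s)$. We may therefore assume that $X$ exceeds a large constant, and also that $m\le Xk\Lambda/p$. Then \eqref{eq:cond} holds with $\eta=1/2$ and $u=2\ln X$. Moreover $2\le D\le4(\ln X)/p$, so
\[
d:=\lfloor k/(2D)\rfloor\ge4\qquad\text{and}\qquad d=\Omega(pk/\ln X).
\]

Color the items of the set $I$ from Lemma~\ref{lem:cover} independently and uniformly with $2D$ colors. Call $i$ free if no set of at most $d$ other items of its color covers $T_i'$. Fix the colors of all items except $i$. Fewer than $D$ color classes contain a cover of $T_i'$ of size at most $d$, since the union of $D$ such covers would have at most $k/2$ items and would cover $T_i'$ $D$ times. Hence $i$ is free with probability at least $1/2$.

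Some coloring therefore has a class with $n'\ge n/(8D)$ free items. Their columns form a $d$-disjunct matrix. From $n\ge k^2$ we get $n'\ge d^2D/2\ge d^2$ and $n'\ge d\sqrt n/4\ge\sqrt n$. Thus
\[
m=\Omega(d^2\log_dn')=\Omega(s\,p^2k^2/\ln^2X),
\]
which gives the second term of $F(s)$. The last claim follows from Theorem~\ref{thm:prob}, since in that range $2\le s\le1/\theta$.
\end{proof}

\subsection{The Leading Constant}

For constant $p$, the multiplicity $D$ tends to infinity. Covering $D$ times then becomes a fractional problem, to which linear programming duality applies. We combine this with a weighted form of the Johnson bound \cite{Joh}.

\begin{theorem}\label{thm:sharp}
Fix $p\in(0,1)$, $\theta\in(0,1/2]$ and $\gamma\in[0,1)$. Let $n\to\infty$, $k=\lfloor n^\theta\rfloor$, and $\eps\le1/5$ with $\ln(1/\eps)=k^{\gamma+o(1)}$. Put
\[
\lambda:=\lfloor1/\theta\rfloor,\qquad \kappa:=\frac{\beta k}{(1-\gamma)\ln k}.
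\]
Then
\[
(4(\lambda-1)-o(1))\,\kappa^2\le m^*\le(\lambda^2+o(1))\,\kappa^2 .
\]
In particular, $m^*=(4+o(1))\kappa^2$ for $1/3<\theta\le1/2$. Constant and polynomially small $\eps$ correspond to $\gamma=0$.
\end{theorem}

\begin{proof}
\emph{Upper bound.} Fix $0<\eta<1-\gamma$. Let $u:=(1-\gamma-\eta)\ln k$ and $\mu:=u/(\beta k)$, and let $q$ be the least prime above $\lambda/\mu$. Then $q=(1+o(1))\lambda/\mu=k^{1-o(1)}$. For large $n$ we have $q^{\lambda+1}\ge n$ and $q\ge w_0=k^{1-\eta+o(1)}$. So (C2) gives a matrix with $q^2$ rows for Proposition~\ref{prop:correct}.

For screening, take $\ell:=\lfloor e^{-u}/(4\mu)\rfloor=k^{\gamma+\eta-o(1)}\le pk$. The matrix of Lemma~\ref{lem:random} then has $k^{2-\Omega(1)}$ rows. Hence $m^*\le(1+o(1))(\lambda\beta k/u)^2$, and we let $\eta\to0$.

\smallskip
\emph{Lower bound.} Put $r:=\lambda-1$, so that $r\ge1$ and $n\ge k^{r+1}$. We may assume that $m\le4r\kappa^2$. Fix $0<\eta<1/4$ and let $u:=(1-\gamma+\eta)\ln k$. The left side of \eqref{eq:cond} is at most $k^{-\eta+o(1)}$, so Lemma~\ref{lem:cover} applies. We have
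\[
D=(1+o(1))u/\beta=\Theta(\ln k),\qquad m=O(k^2/D^2),\qquad W=O(k/D)=o(k).
\]
Set $h:=\lfloor(1-2\eta)k\rfloor$ and $K:=h/D$. For a function $f$ on the rows, write $f(T):=\sum_{t\in T}f(t)$.

\smallskip
\emph{Step 1: dual weights.} Fix $i\in I$, and let $\mathcal P$ be the set of $v\in[0,1]^{[n]\setminus\{i\}}$ with $\sum_jv_j\le h$. Consider the polytope of those $v\in\mathcal P$ that satisfy $\sum_{j:\,t\in T_j}v_j\ge D$ for all $t\in T_i'$. If it were nonempty, it would have a vertex, and a vertex has at most $|T_i'|+1$ fractional coordinates. The support of this vertex would have size at most $h+4W+1\le(1-\eta)k$ and would cover $T_i'$ $D$ times. So the polytope is empty.

By the minimax theorem, there is a probability distribution $\nu$ on $T_i'$ with $\sum_jv_j\nu(T_j)\le D$ for all $v\in\mathcal P$. Let $f_i:=K\nu$, which has total mass $K$. Taking $v$ equal to $\min\{1,h/|H|\}$ on a set $H$ and to $0$ elsewhere, we obtain
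\begin{equation}\label{eq:dual}
\sum_{j\in H}f_i(T_j)\le\max\{h,|H|\}\qquad\text{for all }H\subseteq[n]\setminus\{i\}.
\end{equation}

\emph{Step 2: removing large values.} Apply \eqref{eq:dual} to the set of the other items in a row $t\in T_i$. If $\rho_t>h$, this gives $f_i(t)\le1$. If $\rho_t\le h$, it gives $(\rho_t-1)f_i(t)\le h$, and since $f_i(t)\le K\le h$ we get $f_i(t)\le2h/\rho_t$.

All the functions $f_i$ together thus place mass at most $2hm$ on rows with $\rho_t\le h$. The number of items that place more than $\eta K$ there is at most $2Dm/\eta=O(k^2/D)=o(n)$. Discard these items. At least $n/4$ items of $I$ remain.

For each remaining $i$, consider only the rows of $T_i$ with $\rho_t>h$. They carry mass at least $(1-\eta)K$, and at most $1$ each. Let $A_i$ consist of the $\lceil\eta K\rceil$ of them on which $f_i$ is largest, and let $a_i:=\min_{t\in A_i}f_i(t)$. Let $g_i$ equal $f_i$ on the rest of these rows, and $0$ elsewhere. Then
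\[
0\le g_i\le a_i\le1,\qquad (1-2\eta)K-1\le g_i([m])\le K .
\]

\emph{Step 3: counting inner products.} By averaging, some set $Y$ of $r$ rows is contained in $A_i$ for at least
\[
\frac n4\binom{\lceil\eta K\rceil}{r}\Big/\binom mr=\Omega\bigl(n(D/k)^r\bigr)=\Omega(kD^r)
\]
items $i$. For large $n$ this exceeds $h$, so we can choose a set $J$ of exactly $h+1$ such items. For $i,j\in J$, the set $Y$ lies in $T_j$ and $g_i$ vanishes on $Y$. Hence $f_i(T_j)\ge g_i(T_j)+ra_i$, and \eqref{eq:dual} gives
\[
\sum_{j\in J\setminus\{i\}}g_i(T_j)\le h(1-ra_i).
\]
The inner product $\langle g_i,g_j\rangle$ is at most $a_jg_i(T_j)$, and also at most $a_ig_j(T_i)$. Therefore
\[
\langle g_i,g_j\rangle\le\sqrt{a_ig_i(T_j)\cdot a_jg_j(T_i)}\le\tfrac12\bigl(a_ig_i(T_j)+a_jg_j(T_i)\bigr).
\]
The sum over ordered pairs $i\ne j$ in $J$ is thus at most $\sum_{i\in J}ha_i(1-ra_i)\le|J|h/(4r)$. Each diagonal term $\langle g_i,g_i\rangle$ is at most $K$. By the Cauchy--Schwarz inequality,
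\[
\frac{|J|^2\bigl((1-2\eta)K-1\bigr)^2}{m}\le\Bigl\|\sum_{i\in J}g_i\Bigr\|_2^2\le|J|\left(\frac h{4r}+K\right).
\]
Since $K\to\infty$ and $K=o(h)$, we conclude that $m\ge(4r-o(1))(1-2\eta)^2K^2$. Finally, $K=(1+o(1))(1-2\eta)\beta k/u$, and letting $\eta\to0$ gives $m\ge(4r-o(1))\kappa^2$.
\end{proof}

\end{document}
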